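# Estimating Equations and Projection Equations of Divergences: A Short Proof of Their Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayen and Kumar showed that four minimum divergence estimating equations, each on its associated statistical model, have the same solutions as the corresponding projection equations. We prove this from one observation: a ratio of affine functions that has a critical point is constant. In each case the estimating equation says that a certain such ratio has zero gradient, and the projection equation says that it is constant. The proof uses no formula for the score function, no escort measures, no Jacobian and no linear independence assumption. The same ratio shows that every solution gives the unique reverse projection.

**Keywords:** Estimating equations, linear-fractional function, power-law family, projection equation, Pythagorean identity, robust estimation.

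## 1. Introduction

Minimum divergence estimation selects the member of a model that lies closest to the empirical measure. The Kullback–Leibler divergence leads to maximum likelihood estimation (MLE), and its power-type relatives lead to robust alternatives. Four divergences concern us here.

Let $\mathcal X$ be a finite set, and fix $\alpha>0$, $\alpha\ne1$. All sums run over $x\in\mathcal X$, and we suppress the argument $x$. Let $P,Q$ be probability measures on $\mathcal X$, with $Q$ strictly positive.

1. The $I$-divergence (Kullback–Leibler divergence), with $0\log0=0$:
$$I(P,Q):=\sum P\log(P/Q).$$

2. The $B_\alpha$-divergence (density power divergence):
$$B_\alpha(P,Q):=\frac{\alpha}{1-\alpha}\sum PQ^{\alpha-1}-\frac1{1-\alpha}\sum P^\alpha+\sum Q^\alpha.$$

3. The $\mathscr I_\alpha$-divergence (relative $\alpha$-entropy):
$$\mathscr I_\alpha(P,Q):=\frac{\alpha}{1-\alpha}\log\sum PQ^{\alpha-1}-\frac1{1-\alpha}\log\sum P^\alpha+\log\sum Q^\alpha.$$

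4. The $D_\alpha$-divergence (Rényi divergence):
$$D_\alpha(P,Q):=\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}.$$

Consider a smooth family $\{P_\theta:\theta\in\Theta\}$ of strictly positive probability measures, with $\Theta\subset\mathbb R^k$ open. Its score function $s_\theta:=\nabla\log P_\theta$ satisfies
$$\sum P_\theta s_\theta=\nabla\sum P_\theta=0.\tag{1.1}$$
Let $\widehat P$ be the empirical measure of a sample; it may have zeros. A member of the family that minimizes $D(\widehat P,P_\theta)$ is a *reverse $D$-projection* of $\widehat P$. The *estimating equations* of the four divergences are, in order,
$$\sum\widehat P s_\theta=0,\tag{1.2}$$
$$\sum\widehat P P_\theta^{\alpha-1}s_\theta=\sum P_\theta^\alpha s_\theta,\tag{1.3}$$
$$\frac{\sum\widehat P P_\theta^{\alpha-1}s_\theta}{\sum\widehat P P_\theta^{\alpha-1}}=\frac{\sum P_\theta^\alpha s_\theta}{\sum P_\theta^\alpha},\tag{1.4}$$
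$$\sum\widehat P^\alpha P_\theta^{1-\alpha}s_\theta=0.\tag{1.5}$$
These are the likelihood equation, the equation of Basu et al. [1], that of Jones et al. [9], and the generalized Hellinger equation.

Each divergence has an associated model on which the reverse projection satisfies a moment condition, called its *projection equation*. For $I$ this can be found in Csiszár and Shields [3, Th. 3.3]. Kumar and Sundaresan obtained it for $\mathscr I_\alpha$ [12, Th. 18 and Th. 21], and Kumar and Sason for $D_\alpha$ [11, Th. 6]. An elementary treatment of $B_\alpha$ is in [6, App. A].

The main theorem of Gayen and Kumar [6, Th. 1] states that the estimating and projection equations have the same solutions on all four models. For $\mathscr I_\alpha$ their argument rests on a Jacobian computation (see Appendix A below). They reduce $D_\alpha$ to that case by two lemmas on escort measures, building on Karthik and Sundaresan [10].

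The simplest earlier proof we know is in their later papers [7, Th. 2 and Th. 4] and [8, Th. 10 and Cor. 11], which also treat continuous and non-canonical models. For $\mathscr I_\alpha$ it computes the score, substitutes it in (1.4), and then eliminates the parameter-dependent denominators from the resulting equation. For $D_\alpha$ it still transfers the problem to $\mathscr I_{1/\alpha}$. Roy et al. [13, Sec. 6.2] give a related reduction to moment equations for generalized alpha-beta divergences.

Our proof studies how $D(\widehat P,P_\eta)-D(P_\theta,P_\eta)$ depends on a second parameter $\eta$. Such differences are familiar from Pythagorean identities. See Dymetman [4] for $I$, Eguchi, Komori and Kato [5] for $\mathscr I_\alpha$, and Wong [14, Th. 16], who characterizes the identity by orthogonality for logarithmic divergences. Removing the normalizing constant by summing against two measures is also an existing device [12, Sec. VI], [6, App. A]. In those two places the measures are assumed to satisfy the moment condition. We drop that assumption and read both equations off the resulting function of $\eta$.

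This paper offers the following.

- (a) A short, self-contained proof of [6, Th. 1], in which a single calculation covers both $\mathscr I_\alpha$ and $D_\alpha$ and gives both implications.
- (b) A deduction from that proof, without any projection theorem, that all solutions give the same measure and that it is the reverse projection.

Section 2 contains (a), Section 3 contains (b), and Section 4 is a summary. Appendix A concerns an auxiliary claim of [6] and is not used in the proofs.

## 2. Equivalence of the Estimating and Projection Equations

We begin with the four models and their projection equations, as given in [6]. Fix a strictly positive probability measure $Q$ and any function $f=(f_1,\dots,f_k)^T:\mathcal X\to\mathbb R^k$. In each model $Z(\theta)$ makes the total mass one, and the expressions in square brackets are positive for $\theta\in\Theta$.

1. *The $I$-divergence on the exponential family $\mathcal E$.* Here $P_\theta=Z(\theta)^{-1}Q\exp(\theta^Tf)$, and the projection equation is
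$$\sum P_\theta f=\sum\widehat Pf.\tag{2.1}$$

2. *The $B_\alpha$-divergence on the non-normalized $\alpha$-power-law family $\mathbb B^{(\alpha)}$.* Here
$$P_\theta=\big[Q^{\alpha-1}+(1-\alpha)\{Z(\theta)+\theta^Tf\}\big]^{1/(\alpha-1)},$$
and the projection equation is again (2.1). (The total mass has strictly negative derivative in $Z$. Hence $Z(\theta)$ is unique and, by the implicit function theorem, smooth, so the score exists.)

3. *The $\mathscr I_\alpha$-divergence on the $\alpha$-power-law family $\mathbb M^{(\alpha)}$.* Put $(\beta,\gamma)=(\alpha-1,1)$. Here
$$P_\theta=Z(\theta)^{-1}\big[Q^\beta+(1-\alpha)\theta^Tf\big]^{1/\beta},\tag{2.2}$$
and the projection equation is
$$\frac{\sum P_\theta^\gamma f}{\sum P_\theta^\gamma Q^\beta}=\frac{\sum\widehat P^\gamma f}{\sum\widehat P^\gamma Q^\beta}.\tag{2.3}$$

4. *The $D_\alpha$-divergence on the $\alpha$-exponential family $\mathscr E_\alpha$.* The model and the projection equation are (2.2) and (2.3) with $(\beta,\gamma)=(1-\alpha,\alpha)$.

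The next lemma is well known in fractional programming, as part of the pseudolinearity of linear-fractional functions (cf. [2]).

**Lemma 1.** *Let $R=u/v$ on $\Theta$, where $u,v$ are affine and $v>0$ on $\Theta$. If $\nabla R(\theta)=0$ for some $\theta\in\Theta$, then $R$ is constant.*

*Proof.* The affine function $u-R(\theta)v=v\,(R-R(\theta))$ has zero value and zero gradient at $\theta$, so it vanishes identically. ∎

**Theorem 1** (Gayen and Kumar [6, Th. 1]). *On $\mathcal E$, $\mathbb B^{(\alpha)}$, $\mathbb M^{(\alpha)}$ and $\mathscr E_\alpha$, a point $\theta\in\Theta$ solves the respective estimating equation (1.2), (1.3), (1.4) or (1.5) if and only if it solves the corresponding projection equation.*

*Proof.* Fix $\theta$ and write $P=P_\theta$, $s=s_\theta$. By Lemma 1, it suffices to find a ratio $R(\eta)$ of affine functions of $\eta\in\Theta$, with positive denominator, such that
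$$\begin{aligned}\text{estimating equation at }\theta&\iff\nabla R(\theta)=0,\\ \text{projection equation at }\theta&\iff R\text{ is constant}.\end{aligned}\tag{2.4}$$
In each case we give two expressions for $R$. The second comes from the first by inserting the definition of $P_\eta$, whereupon $Z(\eta)$ cancels.

(a) *The family $\mathcal E$.* Since $\sum(\widehat P-P)=0$,
$$R(\eta):=\sum(\widehat P-P)\log P_\eta=\sum(\widehat P-P)\log Q+\eta^T\sum(\widehat P-P)f.$$
The first expression and (1.1) give $\nabla R(\theta)=\sum\widehat Ps$, the left side of (1.2). The second is constant exactly when (2.1) holds.

(b) *The family $\mathbb B^{(\alpha)}$.* In the same way,
$$R(\eta):=\sum(\widehat P-P)P_\eta^{\alpha-1}=\sum(\widehat P-P)Q^{\alpha-1}+(1-\alpha)\eta^T\sum(\widehat P-P)f.$$
The first expression gives $\nabla R(\theta)=(\alpha-1)\sum(\widehat P-P)P^{\alpha-1}s$, whose vanishing is (1.3). The second is constant exactly when (2.1) holds.

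(c) *The families $\mathbb M^{(\alpha)}$ and $\mathscr E_\alpha$.* By (2.2),
$$R(\eta):=\frac{\sum\widehat P^\gamma P_\eta^\beta}{\sum P^\gamma P_\eta^\beta}=\frac{\sum\widehat P^\gamma Q^\beta+(1-\alpha)\eta^T\sum\widehat P^\gamma f}{\sum P^\gamma Q^\beta+(1-\alpha)\eta^T\sum P^\gamma f},$$
with all numerators and denominators positive. The first expression gives
$$\frac{\nabla R(\theta)}{\beta R(\theta)}=\frac{\sum\widehat P^\gamma P^\beta s}{\sum\widehat P^\gamma P^\beta}-\frac{\sum P^{\gamma+\beta}s}{\sum P^{\gamma+\beta}}.$$
For $\mathbb M^{(\alpha)}$ the vanishing of this is (1.4). For $\mathscr E_\alpha$ it is (1.5), because $\gamma+\beta=1$ and the last term is zero by (1.1). Since $\Theta$ is open, the second expression is constant exactly when its numerator and denominator have proportional coefficients, which is (2.3). ∎

**Remark 1.** The proof holds for every $\alpha>0$, $\alpha\neq1$, and every sample. The functions $f_i$ may be linearly dependent, $\Theta$ need not be connected, and neither equation is assumed to have a solution. Cases (a) and (b) were already short in [6]. The saving is in (c), which replaces the score computation, the elimination of denominators and the escort transfer in [7, 8].

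## 3. Uniqueness and the Reverse Projection

Theorem 1 compares two sets of solutions. The function $R$ also identifies those solutions. We use the standard fact that, for each of the four divergences and strictly positive $P,P'$, one has $D(P,P')\ge0$, with equality if and only if $P=P'$. For $I$ and $B_\alpha$ this is the strict convexity of $t\log t$ and $t^\alpha/(\alpha-1)$. For $\mathscr I_\alpha$ and $D_\alpha$ it is Hölder's inequality.

**Theorem 2.** *Let $D$ be one of the four divergences and $\{P_\eta:\eta\in\Theta\}$ its associated model. For $\theta\in\Theta$ the following are equivalent.*

- (i) *$\theta$ solves the estimating equation, or equivalently the projection equation.*
- (ii) *$D(\widehat P,P_\eta)=D(\widehat P,P_\theta)+D(P_\theta,P_\eta)$ for every $\eta\in\Theta$.*
- (iii) *$P_\theta$ is a reverse $D$-projection of $\widehat P$ on the model.*

*When these hold, $P_\theta$ is the only reverse projection. In particular, all solutions give the same probability measure.*

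*Proof.* Take $R$ from the proof of Theorem 1. The definitions of the divergences give
$$D(\widehat P,P_\eta)-D(P_\theta,P_\eta)=C+g(R(\eta)),\tag{3.1}$$
where $C$ does not depend on $\eta$ and, for $I$, $B_\alpha$, $\mathscr I_\alpha$, $D_\alpha$ respectively,
$$g(t)=-t,\qquad \frac{\alpha t}{1-\alpha},\qquad \frac{\alpha\log t}{1-\alpha},\qquad \frac{\log t}{\alpha-1}.$$

If (i) holds, then $R$ is constant by (2.4). So the left side of (3.1) equals its value at $\eta=\theta$, which is (ii).

If (ii) holds, then $D(\widehat P,P_\eta)>D(\widehat P,P_\theta)$ whenever $P_\eta\ne P_\theta$. This gives (iii) and uniqueness.

If (iii) holds, both divergences in (3.1) are minimized at $\eta=\theta$, so their gradients vanish there. As $g'$ is never zero, $\nabla R(\theta)=0$, and (2.4) gives (i). ∎

**Remark 2.** There is therefore at most one solution $\theta$ whenever $\theta\mapsto P_\theta$ is injective. For the models (2.2) this holds if $Q^\beta,f_1,\dots,f_k$ are linearly independent, the condition used in [6, App. B]. Indeed, comparing coefficients in $P_\theta^\beta=P_\eta^\beta$ gives first $Z(\theta)=Z(\eta)$ and then $\theta=\eta$.

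## 4. Summary

For each of the four estimation problems we compared $\widehat P$ with a candidate $P_\theta$ by summing both against a varying member $P_\eta$ of the model. A difference removes an additive normalizing constant, and a quotient removes a multiplicative one. What remains is a ratio of affine functions of $\eta$. Its gradient vanishes at $\theta$ exactly when the estimating equation holds, and it is constant exactly when the projection equation holds. These conditions coincide by Lemma 1. Constancy of the ratio is also the Pythagorean identity, which gives global optimality and uniqueness.

## Appendix A. The Auxiliary Map of [6] Need Not Be Injective

For $\mathbb M^{(\alpha)}$, the argument in [6] writes the estimating equation as $\Phi(\theta)=\sum\widehat Pf$, where
$$\Phi(\theta)=\frac{\big(\sum P_\theta f\big)\big(\sum\widehat PP_\theta^{\alpha-1}\big)}{\sum P_\theta^\alpha},$$
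and asserts that $\Phi$ is injective. The Jacobian formula in [6, App. B] is derived using the estimating equation, so it is established only at solutions. The assertion can in fact fail.

Take $\alpha=2$, $|\mathcal X|=2$, $Q=(\frac12,\frac12)$, $f=(\frac12,-\frac12)$, $\Theta=(-1,1)$ and $\widehat P=(\frac34,\frac14)$. Then
$$P_\theta=\Big(\frac{1-\theta}2,\frac{1+\theta}2\Big),\qquad \Phi(\theta)=-\frac{\theta(2-\theta)}{4(1+\theta^2)},$$
and $\Phi(\frac12)=\Phi(\frac34)=-\frac3{20}$. The estimating equation $\Phi(\theta)=\frac14$ nevertheless has the single solution $\theta=-\frac12$, in agreement with Theorem 2.
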